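# Three-size maximizers of expected occupancy counts under an entropy constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_{n,r}$ count the symbols occurring exactly $r$ times in $n>r$ independent draws from a distribution $p$ on $\mathbb N$. For $r=1$, the missing-mass case, Long proved that local maximizers of $\mathbb EK_{n,r}$ under $H(p)\le h$ take at most two positive values. We show that this fails for every $r\ge2$, even for global maximizers, and that the sharp bound is three. For $r=2$, seven draws and one bit of entropy give a counterexample. A three-size maximizer has one light atom, one heavy atom, and $m$ equal atoms between them. For fixed $r$ and all sufficiently large $n$, a given $m\ge1$ occurs in a global maximizer for some $h$ if and only if

$$r\ge 2m+2.$$

For large samples, the two-size theorem therefore holds for global maximizers exactly when $r\le3$. For local maximizers it holds only when $r=1$. Over all $n$ and $h$, the largest $m$ occurring in a global maximizer is asymptotic to $e^2r/2$ as $r\to\infty$. When $r\to\infty$ and $r=o(\sqrt n)$, the supremum of the budgets admitting a three-size global maximizer is asymptotic to $\frac{r^2}{2n}\log\frac nr$.

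## 1 Introduction

For a probability vector $p$ on $\mathbb N$, integers $n>r\ge1$, and $0\le h<\infty$, put

$$H(p)=-\sum_ip_i\log p_i,\qquad \Psi_{n,r}(p)=\sum_ip_i^r(1-p_i)^{n-r},\qquad \mathcal P_h=\{p:H(p)\le h\}.$$

We use natural logarithms. The expected number of symbols seen exactly $r$ times in $n$ draws is $\binom nr\Psi_{n,r}$. The expected mass of the symbols seen exactly $r-1$ times in $n-1$ draws, which underlies the Good–Turing formula [5], is $\binom{n-1}{r-1}\Psi_{n,r}$. In particular, $\Psi_{n,1}$ is an expected missing mass.

A *maximizer* always means a maximizer of $\Psi_{n,r}$ on $\mathcal P_h$, and *local* refers to the $\ell^1$ topology. Positive coordinates are *atoms*, and their distinct values are *sizes*. A vector has *type* $m\ge1$ if its atoms, in increasing order, are

$$(x,\underbrace{y,\dots,y}_{m},z),\qquad 0<x<y<z.$$

For $r=1$, Berend, Kontorovich, and Zagdanski [1, Theorem 1] bounded the number of sizes by four. Long [7, Theorems 1.1 and 5.2] lowered the bound to two, showed that at most one atom differs from the rest, and deduced the exact maximum of the expected singleton count [7, Corollary 6.3]. Distributions with one exceptional atom are also extremal for the index of coincidence at given entropy [6]. For general $r$, Decrouez, Grabchak, and Paris [3] bounded expected occupancy counts in terms of the counting function of $p$. We know of no earlier description of the entropy-constrained maximizers for $2\le r<n$.

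We determine how far Long's theorem extends in $r$. As a statement about all $n$ and $h$, it already fails for doubletons.

**Theorem 1.1.** *Let $n>r\ge2$ and $0\le h<\infty$. A global maximizer exists. Every local maximizer consists of a finite block of equal atoms, at most one lighter atom, and at most one heavier atom.*

*For every $r\ge2$ there are $n$ and $h$ for which every global maximizer has three sizes. For $r=2$ one may take $n=7$ and $h=\log2$.*

For large samples there is an exact threshold.

**Theorem 1.2.** *Fix $r\ge2$.*

*(a) If $m\ge1$, $r\ge2m+2$, and $n\ge(2m+2)r$, then there is an explicit budget $h$ at which every global maximizer has type $m$.*

*(b) There is $n_0(r)$ such that, for all $n\ge n_0(r)$ and all $h$, a global maximizer can have type $m$ only if $r\ge2m+2$.*

*(c) For each $m\ge1$ and all sufficiently large $n$, some budget admits a local maximizer of type $m$.*

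Thus the two-size theorem for global maximizers returns at large $n$ when $r=2,3$, and fails for all $n\ge4r$ when $r\ge4$. It also holds, for all $n$ and $h$, once the support is large enough. The next theorem gives the sharp size of support required.

**Theorem 1.3.** *For $r\ge2$, let $M(r)$ be the supremum of the types of three-size global maximizers, over all $n>r$ and all $h$. Then $M(r)$ is finite, and*

$$M(r)\sim\frac{e^2}{2}\,r\qquad(r\to\infty).$$

*In particular, in a global maximizer with more than $M(r)+2$ atoms, at most one atom differs from the rest.*

Corollary 6.1 gives the corresponding threshold for the entropy. The number $n_0(r)$ comes from a compactness argument, and we do not estimate it.

The examples share one mechanism. A block of $m$ atoms sits near $r/n$, where a term of $\Psi_{n,r}$ is largest, and a heavy atom holds most of the remaining mass. Entropy that is left over is spent on a light atom. The main competitor spreads the block over $m+1$ atoms, and both thresholds come from this comparison.

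Section 2 proves the three-size bound, and Section 3 constructs the explicit examples. Section 4 studies long blocks. Sections 5 and 6 finish the proofs of Theorems 1.2 and 1.3. Appendix A proves an inequality for the limiting allocation problem.

## 2 The three-size bound

From now on $n>r\ge2$. We measure mass in units of $r/n$. Put $N=n/r$, $u=Np$, and

$$g(v)=v^r\Big(\frac{N-v}{N-1}\Big)^{n-r},\qquad G(u)=\sum_ig(u_i),\qquad D(u)=\sum_iu_i\log u_i=N(\log N-H(p)).$$

The problem is to maximize $G$ subject to $\sum_i u_i=N$ and a lower bound on $D$. Atoms are measured on this scale except in Lemma 3.1 and Section 3.2.

On $(0,N)$,

$$g'(v)=\frac{n(1-v)}{v(N-v)}\,g(v),\qquad g''(v)=\frac{n(n-1)(v-a)(v-b)}{v^2(N-v)^2}\,g(v),\tag{2.1}$$

where

$$a=1-\sigma,\qquad b=1+\sigma,\qquad \sigma^2=\frac{n-r}{r(n-1)}\le\frac1r.$$

Thus $g$ increases to $g(1)=1$ and then decreases. Also $1/4<a<1<b\le\min\{2,N\}$. The inequality $1+s\le e^s$ gives

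$$g(v)\le\gamma(v):=(ve^{1-v})^r.\tag{2.2}$$

For fixed $r$ and $n\to\infty$, $g$ converges to $\gamma$ with all derivatives on bounded intervals. We shall also use

$$1-g(v)\ge\tfrac14r(v-1)^2\qquad(r\ge4,\ a\le v\le b).\tag{2.3}$$

This follows from (2.2), since $v-1-\log v\ge(v-1)^2/3$ for $|v-1|\le1/2$ and $1-e^{-s}\ge3s/4$ for $0\le s\le1/3$.

The next proof combines a count of the solutions of the multiplier equation, in the spirit of [1], with the pair-difference variation of [7, Lemma 5.1].

**Lemma 2.1.** *Every local maximizer has the form stated in Theorem 1.1, and any repeated size lies in $[a,b]$.*

*Suppose it has type $m$, with sizes $x<y<z$, and put $A=\log(y/x)$ and $B=\log(z/y)$. Then $H(p)=h$ and $a<y<b$. There are $\mu>0$ and $\lambda\in\mathbb R$ such that*

$$L(v)=g(v)+\mu v\log v-\lambda v$$

*has critical points $x,y,z$, with $L''(x)>0$, $L''(y)<0$, and $L''(z)>0$. Moreover,*

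$$g'(x)-g'(y)=\mu A,\qquad g'(y)-g'(z)=\mu B,\tag{2.4}$$

$$B^2L''(x)+A^2L''(z)\le\frac{(A+B)^2}{m}\,|L''(y)|.\tag{2.5}$$

*Proof.* Replacing two equal atoms $v$ by $v\pm\varepsilon$ lowers the entropy. A repeated size therefore has $g''(v)\le0$, and so lies in $[a,b]$. Nothing more is needed for a uniform vector.

Otherwise, vary finitely many atoms, including two of different sizes. The gradients of the mass and of $D$ are independent, so there are multipliers $\lambda$ and $\mu\ge0$ for which $L'$ vanishes at these atoms. Two different sizes determine the multipliers. Hence $L'$ vanishes at every atom. Also $\mu=0$ if $H(p)<h$. The second-order condition is

$$\sum_iL''(u_i)\xi_i^2\le0\quad\text{whenever}\quad\sum_i\xi_i=\sum_i\xi_i\log u_i=0,\tag{2.6}$$

for vectors $\xi$ supported on finitely many atoms.

We have $vL''(v)=vg''(v)+\mu$, which is positive outside $[a,b]$. On $(a,b)$, the function $-vg''(v)$ is a positive multiple of

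$$v^{r-1}(N-v)^{n-r-2}(v-a)(b-v).$$

This is strictly log-concave. When $n-r=1$, note that $b=N$ and the negative power cancels. Consequently $\{L''\le0\}$ is an interval contained in $[a,b]$, possibly empty, and $L''<0$ in its interior. So $L''$ has at most two zeros and $L'$ has at most three. There are at most three sizes, and the support is finite.

By (2.6), applied to the difference of two equal coordinates, a repeated size lies in $\{L''\le0\}$. Since $L'$ is strictly decreasing there, at most one size is repeated.

Suppose there are three sizes. Rolle's theorem places the endpoints of $\{L''\le0\}$ in $(x,y)$ and $(y,z)$. This gives the stated signs and $a<y<b$, and shows that only $y$ can be repeated. Equations (2.4) restate $L'(x)=L'(y)=L'(z)$. If $\mu=0$, then $x<a$ and $z>b$, so $g'(x)>0>g'(z)$, contrary to (2.4). Thus $\mu>0$ and $H(p)=h$. Finally, (2.5) is (2.6) for

$$\xi=\Big(B,-\frac{A+B}m,\dots,-\frac{A+B}m,A\Big).\tag{2.7}$$

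□

Existence of a global maximizer follows as in [1] and [7, Section 4]. A nonincreasing $p\in\mathcal P_h$ satisfies $\sum_{i>k}p_i\le h/\log(k+1)$. Together with lower semicontinuity of $H$, this makes the set of such vectors $\ell^1$-compact. The objective is symmetric and $\ell^1$-Lipschitz.

We also need a form of the splitting argument in [1, Proposition 1].

**Lemma 2.2.** *If $p$ has finite support, $H(p)<h$, and some $u_i>1$, then $p$ is not a local maximizer.*

*Proof.* Move a small mass from $u_i$ to an empty coordinate. The new vector is feasible. Both affected terms of $G$ increase, because $g$ decreases on $[1,N]$. □

## 3 Explicit three-size maximizers

### 3.1 Two comparisons

Let

$$E_m(\tau)=-(1-\tau)\log(1-\tau)-\tau\log(\tau/m).$$

This is the entropy of one atom $1-\tau$ together with $m$ atoms $\tau/m$. It is concave in $\tau$ and increases strictly to $\log(m+1)$ on $[0,m/(m+1)]$.

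**Lemma 3.1.** *Let $m\ge1$ and $0<\tau<(m+1)/(m+2)$. Let $p$ be a local maximizer with $H(p)\le E_{m+1}(\tau)$, at least $m+2$ atoms, and a unique largest atom. If $p$ does not have type $m$, then its largest atom is at least $1-\tau$, and every other atom is at most $\tau/(m+1)$.*

*Proof.* Delete the largest atom, $1-\tau'$. By Lemma 2.1, what remains is a block and at most one lighter atom. The block has at least $m$ atoms, and it has exactly $m$ only if $p$ has type $m$. Hence every remaining atom is at most $\tau'/(m+1)$, and $H(p)\ge E_{m+1}(\tau')$.

Since $H(p)<\log(m+2)$, the largest atom exceeds $1/(m+2)$. Thus $\tau'$ lies on the increasing branch of $E_{m+1}$, and $\tau'\le\tau$. □

The threshold in Theorem 1.2 comes from the following inequality.

**Lemma 3.2.** *For integers $m\ge1$ and $r\ge2$, the number $(m+1)\gamma\big(\frac m{m+1}\big)$ is less than $m$ if $r\ge2m+2$, and greater than $m$ if $r\le2m+1$.*

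*Proof.* The logarithm of its ratio to $m$ is

$$\Lambda=\frac r{m+1}-(r-1)\log\Big(1+\frac1m\Big).$$

The midpoint and trapezoid rules for $\int_m^{m+1}ds/s$ give

$$\frac2{2m+1}<\log\Big(1+\frac1m\Big)<\frac{2m+1}{2m(m+1)}.\tag{3.1}$$

Therefore

$$\frac{2m+1-r}{2m(m+1)}<\Lambda<\frac{2m+2-r}{(m+1)(2m+1)}.\qquad\square$$

### 3.2 Orders two and three

**Proposition 3.3.** *If $(n,r)$ is $(7,2)$ or $(10,3)$ and $h=\log2$, then every global maximizer has type $1$.*

*Proof.* On a binary law $(q,1-q)$, with $s=q(1-q)$, the two objectives are

$$s^2(1-3s),\qquad s^3(1-4s+2s^2).$$

Both have negative derivative at $s=1/4$. The best binary law is therefore nonuniform. Its entropy is below $\log2$ and its larger atom exceeds $r/n$, so Lemma 2.2 improves on it. Hence a global maximizer has at least three atoms. Taking $s=2/9$ shows that its value exceeds, respectively,

$$4/243>0.0164,\qquad 136/59049>0.0023.\tag{3.2}$$

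Its largest atom is at least $e^{-h}=1/2$, and so is unique.

Now $E_2(0.24)>0.71>\log2$. If the maximizer does not have type $1$, Lemma 3.1 shows that its largest atom is at least $0.76$ and the others are at most $0.12$. The function $q^{r-1}(1-q)^{n-r}$ increases on $[0,0.12]$. Thus its value is at most

$$0.24\cdot0.12^{\,r-1}\cdot0.88^{\,n-r}+0.76^{\,r}\cdot0.24^{\,n-r}.$$

This is below $0.0157$ in the first case and below $0.0015$ in the second, contradicting (3.2). □

In particular, the restriction to large $n$ in Theorem 1.2(b) cannot be removed for $r=2,3$.

### 3.3 Orders at least four

*Proof of Theorem 1.2(a).* We have $r\ge4$, $b\le3/2$, and $N\ge2m+2$. Put $j=N-m\ge m+2$, and take

$$h=E_{m+1}(m/N).$$

*The best vector with at most $m+1$ atoms.* Maximize $G$ over vectors with $m+1$ nonnegative coordinates and mass $N$, ignoring the entropy. The maximum $V$ satisfies

$$V\ge m+g(j).\tag{3.3}$$

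The largest coordinate $z$ of an optimal vector lies in $[2,N)$, so $g'(z)<0<g''(z)$.

Let $v$ be any other coordinate. Transferring mass from $z$ to $v$ shows that $g'(v)\le g'(z)<0$, so $v>1$. Transfers in both directions are then possible, and they give $g'(v)=g'(z)$ and $g''(v)+g''(z)\le0$. Hence $v\in(1,b)$, where $g'$ is injective. The optimal vector thus consists of $z$ and $m$ atoms equal to $1+\delta$, with $0<\delta\le1/2$.

*Its entropy is below $h$.* We have $z=j-m\delta\ge1+j/2$. Put $\theta=(1+j/2)e^{-j/2}$. By (2.2), (2.3), and $V\ge m$,

$$\tfrac14mr\delta^2\le m\big(1-g(1+\delta)\big)\le g(z)\le\theta^4.$$

The function $2\theta^2\log j$ decreases for $j\ge3$ and is below $0.69$ at $j=3$. Since $mr\ge(m+\frac12)^2$, inequality (3.1) gives

$$\delta\log j\le\frac{2\theta^2\log j}{m+\frac12}<\log\Big(1+\frac1m\Big).$$

Now $E_m'(m/N)=\log j$. By concavity, the entropy of the optimal vector satisfies

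$$E_m\Big(\frac{m(1+\delta)}N\Big)\le E_m\Big(\frac mN\Big)+\frac mN\,\delta\log j<E_{m+1}\Big(\frac mN\Big)=h.$$

By Lemma 2.2, every global maximizer at budget $h$ has $G>V$. It therefore has at least $m+2$ atoms.

*Exclusion of the other shapes.* Since $h\le\log2+(m/N)\log(m+1)$, the largest atom of such a maximizer is at least

$$Ne^{-h}\ge(m+1)^{1-m/(2m+2)}>\tfrac32\ge b.$$

It is unique by Lemma 2.1.

Suppose the maximizer does not have type $m$. By Lemma 3.1, its largest atom is at least $j$, and the others are at most $w=m/(m+1)$ and have total mass at most $m$. The function $\gamma(v)/v$ increases on $(0,1-1/r]$, an interval containing $w$. Lemma 3.2 now gives

$$G\le m\,\frac{\gamma(w)}w+g(j)<m+g(j),$$

contrary to (3.3). □

Taking $m=1$, and using Lemma 2.1 and Proposition 3.3, completes the proof of Theorem 1.1.

### 3.4 Local maximizers of every type

*Proof of Theorem 1.2(c).* Fix $r$ and $m$, let $N\to\infty$, and put $x=e^{-\sqrt N}$. For $y\in[1/2,3/2]$, put $z=N-x-my$ and define $A,B$ as in Lemma 2.1. Uniformly in $y$,

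$$A\sim\sqrt N,\quad B\sim\log N,\quad g'(x)=O(x),\quad g''(x)=O(1),\quad |g'(z)|+|g''(z)|=O(e^{-N}).$$

On $[1/2,3/2]$, the function $\gamma'$ vanishes only at $1$, where it changes sign. The intermediate value theorem therefore gives $y\to1$ with

$$g'(y)=\frac{Bg'(x)+Ag'(z)}{A+B}.$$

Then (2.4) holds with $\mu=(g'(x)-g'(z))/(A+B)$, and $0<\mu=O(x)$. Choose $\lambda$ so that $L'$ vanishes at $x,y,z$. Let $u$ be the resulting vector of type $m$, and take $h=H(u/N)$.

We have $L''(x)=O(1)$, $L''(z)=O(x)$, and $L''(y)\to-r$. The tangent space in (2.6) is the sum of the line spanned by (2.7) and the space of zero-sum vectors on the block. These two subspaces are orthogonal for the quadratic form in (2.6). The form is negative definite on the second. On (2.7) it equals

$$O(\log^2N)+O(Nx)-(1+o(1))\frac{rN}m<0.$$

Fix $n$ so large that the form is negative definite on the tangent space.

For a perturbation of the $m+2$ atoms, let $\Delta_S,\Delta_D,\Delta_G$ be the changes in their contributions to the mass, $D$, and $G$. For large $C$, the function $\sum_i L(v_i)-C(\Delta_S^2+\Delta_D^2)$ of the perturbed atoms has zero gradient and negative definite Hessian at $u$. Thus, near $u$,

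$$\Delta_G\le\lambda\Delta_S-\mu\Delta_D+C(\Delta_S^2+\Delta_D^2).$$

Consider a nearby feasible vector with mass $\varepsilon$ outside the support of $u$. That mass contributes $O(\varepsilon)$ to $G$ and at most $\varepsilon\log\varepsilon$ to $D$. Hence $\Delta_S=-\varepsilon$ and $\Delta_D\ge\varepsilon\log(1/\varepsilon)$. Also $\Delta_D$ is small, by continuity. In a sufficiently small $\ell^1$ neighborhood, the total change in $G$ is therefore at most $-\mu\Delta_D/2+O(\varepsilon)\le0$. □

## 4 Long blocks

A long block forces both exceptional atoms far from the peak of $g$, on the scale of its width.

**Lemma 4.1.** *Consider a sequence of local maximizers of type $m$, with $n,r,h$ allowed to vary, such that $m\to\infty$ and $m\ge r/2$. Then $N\to\infty$ and*

$$\sqrt r\,(y-1)\to0,\qquad g(z)\to0,\qquad\limsup g'(y)\le0.$$

*Moreover, $g(w)\to1$ and $g''(w)/r\to-1$ whenever $\sqrt r\,(w-1)\to0$.*

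*Proof.* We have $N>my>m/4$. We pass to subsequences freely, and assume that $r$ is constant or tends to infinity.

*The limiting profile.* Write $v=e^{s/\sqrt r}$ and $\chi(s)=r^{-1/2}g'(v)$. Uniformly for complex $s$ in compact sets,

$$\log g(v)=r(\log v+1-v)+O(1/N).$$

Hence $g(v)$, as a function of $s$, converges locally uniformly with all derivatives. Its limit is $\gamma(v)$ if $r$ is constant, and $e^{-s^2/2}$ if $r\to\infty$. This proves the last assertion. Likewise $\chi\to\chi_\infty$, where, respectively,

$$\chi_\infty(s)=r^{-1/2}\gamma'(v)\qquad\text{or}\qquad\chi_\infty(s)=-se^{-s^2/2}.$$

All these limits vanish at $s=\pm\infty$; for constant $r$, this uses $r\ge2$. The points $a,b$ have bounded $s$-coordinates, and $g$ and $|g'|$ are monotone on each side of $[a,b]$. It follows that $\chi$ is uniformly bounded, and that

$$g(v)\to0,\quad\chi(s)\to0\qquad\text{whenever }|s|\to\infty.\tag{4.1}$$

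The function $-\chi_\infty'$ is positive between two simple zeros and negative outside them. Between these zeros its logarithm has strictly negative second derivative, in the variable $v$ if $r$ is constant and in $s$ otherwise. So $\chi_\infty'+\nu$ has at most two zeros for every $\nu\ge0$, and

$$\chi_\infty(s)+\nu s-\ell\ \text{ has at most three zeros, and at most two if }\nu=0.\tag{4.2}$$

Here $\ell$ is arbitrary and zeros are counted with multiplicity. The statement for $\nu=0$ holds because $\chi_\infty$ rises from $0$ to a nondegenerate positive maximum, falls to a nondegenerate negative minimum, and rises again to $0$.

*The exceptional atoms escape.* Let $s_1<s_2<s_3$ correspond to $x,y,z$, and put $\alpha=s_2-s_1$ and $\beta=s_3-s_2$. The three points are zeros of

$$\psi(s)=r^{-1/2}L'(v)=\chi(s)+\nu s-\ell,\qquad\nu=\mu/r,$$

for a suitable constant $\ell$. Since $a<y<b$, the point $s_2$ is bounded. Since $0<\nu<-\chi'(s_2)$, the coefficients $\nu$ and $\ell$ are bounded too. We may assume that $\psi$ converges to a function covered by (4.2), and that each $s_i$ has a finite or infinite limit. As $\psi'(s)=vL''(v)/r$, inequality (2.5) becomes

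$$\frac{\beta^2\psi'(s_1)}x+\frac{\alpha^2\psi'(s_3)}z\le\frac{(\alpha+\beta)^2\,|\psi'(s_2)|}{my}.\tag{4.3}$$

Both terms on the left are positive.

Suppose first that $s_1$ and $s_3$ are bounded. The divided differences $\omega_i=\psi[s_1,s_2,s_3,s_i]$ satisfy

$$\psi'(s_1)=\alpha(\alpha+\beta)\omega_1,\qquad\psi'(s_2)=-\alpha\beta\,\omega_2,\qquad\psi'(s_3)=\beta(\alpha+\beta)\omega_3.$$

They are positive, and they converge even if some nodes merge. Their limits are nonzero, since a zero limit would give four zeros in (4.2). But (4.3) reads

$$\frac\beta{\alpha+\beta}\,\frac{\omega_1}x+\frac\alpha{\alpha+\beta}\,\frac{\omega_3}z\le\frac{\omega_2}{my}.$$

The left side is bounded away from zero and the right side tends to zero, a contradiction.

Thus $s_3-s_1\to\infty$, and $\nu=(\chi(s_1)-\chi(s_3))/(s_3-s_1)\to0$. If $s_1$ is bounded, then $\beta/(\alpha+\beta)\to1$, and

$$\frac{\psi'(s_1)}{|\psi'(s_2)|}=\frac{|\psi[s_1,s_2,s_1]|}{|\psi[s_1,s_2,s_2]|}$$

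has a positive limit by the case $\nu=0$ of (4.2). The first term of (4.3) then exceeds its right side. If $s_3$ is bounded, the same argument applies to the second term.

Hence $s_1\to-\infty$ and $s_3\to\infty$. By (4.1), $g(z)\to0$. Also $\chi(s_3)<\chi(s_2)<\chi(s_1)$, so $\chi(s_2)\to0$. The only zero of $\chi_\infty$ is $0$. Therefore $s_2\to0$, which gives $\sqrt r\,(y-1)\to0$.

*The slope at the block.* For constant $r$ we already have $g'(y)\to0$. Let $r\to\infty$. Then $\sqrt r\,(1-x)\to\infty$, and (2.1) gives, eventually,

$$\frac{g''(x)}{g'(x)}=\frac{(n-1)\big((1-x)^2-\sigma^2\big)}{x(N-x)(1-x)}\ge\frac r4\cdot\frac{1-x}x\ge\frac{\sqrt r\,|s_1|}4.$$

Since $|L''(y)|\le|g''(y)|=O(r)=O(m)$, inequality (2.5) gives

$$g''(x)\le L''(x)=O\big((1+\alpha/\beta)^2\big).$$

Finally, (2.4) and $g'(z)<0$ yield

$$g'(y)\le\frac{g'(x)}{1+\alpha/\beta}=O\Big(\frac{1+\alpha/\beta}{\sqrt r\,|s_1|}\Big).$$

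This bound tends to zero, because $\alpha\sim|s_1|$ and $\beta\to\infty$. □

**Proposition 4.2.** *Along any sequence of global maximizers of type $m\to\infty$,*

$$\limsup\frac mr\le\frac{e^2}2.$$

*If also $z/y\to\infty$, then $\limsup m/r\le1/2$. In particular, $M(r)<\infty$ for every $r\ge2$.*

*Proof.* We may assume $m\ge r/2$. Put $\rho=z/y>1$, and fix $d>1$ such that, eventually,

$$\int_\rho^{\rho+d-1}\log s\,ds\ge1.\tag{4.4}$$

The choice $d=e$ always works. If $\rho\to\infty$, every fixed $d>1$ works.

Keep $x$, replace the block by $m+1$ atoms of size $w=y\big(1-\frac d{m+1}\big)$, and replace $z$ by $z+(d-1)y$. This preserves the mass. Since $s\log s\ge s-1$, the change in $D$, divided by $y$, is

$$(m+1)\frac wy\log\frac wy+(\rho+d-1)\log(\rho+d-1)-\rho\log\rho\ \ge\ \int_\rho^{\rho+d-1}\log s\,ds-1.$$

By (4.4), the new vector is feasible.

We have $\sqrt r/m\to0$, so Lemma 4.1 gives $g''=-(1+o(1))r$ on $[w,y]$. By Taylor's formula, the change in $G$ is at least

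$$(m+1)g(w)-mg(y)-g(z)=g(y)-d\,y\,g'(y)-(1+o(1))\frac{d^2r}{2m}-g(z).$$

By Lemma 4.1 this is at least $1-d^2r/(2m)-o(1)$. Global maximality forces $\limsup m/r\le d^2/2$. For fixed $r$, this rules out unbounded types. □

## 5 Completion of the threshold proof

When $r$ and $m$ are fixed and $n\to\infty$, the entropy bound reduces to a bound on the mass outside the heavy atom. One must then divide a fixed resource among identical convex–concave returns. Such allocation problems were studied by Ginsberg [4] and by Bobtcheff, Gollier, and Zeckhauser [2]. We need a sharp statement for the return function $\gamma$, which is proved in Appendix A.

**Lemma 5.1.** *Let $m$ and $r$ be integers with $2\le r\le2m+1$. Suppose $0\le x\le1-r^{-1/2}\le y\le1$ and $\gamma'(x)=\gamma'(y)$. Then there is a finite nonnegative vector $(v_i)$ with*

$$\sum_iv_i\le x+my,\qquad\sum_i\gamma(v_i)>\gamma(x)+m\gamma(y).$$

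*Proof of Theorem 1.2(b).* Suppose the assertion fails. Since $M(r)<\infty$, there are a fixed $m$ with $r\le2m+1$ and a sequence of global maximizers of type $m$ with $n\to\infty$. Pass to a subsequence on which $x\to x_0$ and $y\to y_0$. Then $y_0\ge1-r^{-1/2}$.

Since $z=N-O(1)$, we have $g(z)\to0$, $g'(z)\to0$, and $B\to\infty$. By (2.4), $\mu\to0$ and

$$0\le\gamma'(y_0)\le\gamma'(x_0).$$

In particular $y_0\le1$. If $x_0=0$, both derivatives vanish. If $x_0>0$, then $\mu A\to0$, so again $\gamma'(x_0)=\gamma'(y_0)$. In that case $L''(x)>0$ gives $\gamma''(x_0)\ge0$, and hence $x_0\le1-r^{-1/2}$.

Lemma 5.1 therefore applies to $x_0,y_0$. Shrink the vector it provides slightly, so that its mass $T$ is less than $x_0+my_0$ while its value still exceeds $\gamma(x_0)+m\gamma(y_0)$. Complete it with one atom $N-T$.

The corresponding distribution has $NH=T\log N+O(1)$. The maximizer has $NH\ge(x+my)\log(N/2)$, because $x,y\le2$. For large $n$, the new distribution is thus feasible and has larger objective. This is a contradiction. □

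## 6 Sharp asymptotics for the support and the entropy

*Proof of Theorem 1.3.* Proposition 4.2 gives finiteness and $\limsup M(r)/r\le e^2/2$. For the lower bound, fix $0<c<e^2/2$.

*The construction.* Choose $j\in(1,2)$ so close to $1$ that

$$(e+1-j)^2>2c,\qquad4(3-j)>2c.\tag{6.1}$$

Since $j\log j>j-1$, there is $\varepsilon\in(0,j-1)$ with

$$j-1<\Delta:=\varepsilon\log\varepsilon+(j-\varepsilon)\log(j-\varepsilon)<j\log j.\tag{6.2}$$

For large $r$, put $m=\lfloor cr\rfloor$ and $n=mr+\lfloor jr\rfloor$, so that $N-m\to j$. Let $h$ be the entropy of

$$\frac1N\,(\varepsilon,\underbrace{1,\dots,1}_{m},N-m-\varepsilon).$$

The constraint is $D\ge\Delta+o(1)$, and the maximum of $G$ exceeds $m$. We show that every global maximizer has type $m$ when $r$ is large. It suffices to prove this along a subsequence of an arbitrary sequence of global maximizers with $r\to\infty$.

*Reduction to three parameters.* Each maximizer has a block of $k$ atoms of size $y$, and at most two further atoms. Since $g\le1$, we have $k>m-2$. Thus $y\in[a,b]$, and $y\to1$.

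Pass to a subsequence on which the number of further atoms is constant and each converges in $[0,\infty]$. Call an atom *central* if it tends to $1$, and *outlying* otherwise. By (2.2), the outlying atoms contribute $o(1)$ to $G$. Let $J$ be their total mass, let $m+i$ be the number of central atoms, and put $d=k(1-y)$. The mass constraint and the inequality $G>m$ give

$$d=i+J-j+o(1),\qquad k\big(1-g(y)\big)\le i+o(1).\tag{6.3}$$

In particular, eventually $i\ge0$ and $d\ge i-2$. Since $k\le N/a=O(r)$, inequalities (2.3) and (6.3) give $d^2=O(i+1)$. Hence $i,d,J$ are bounded.

We may take $i$ constant and $d,J$ convergent, and we now use these letters for the limits. Then $k\sim cr$ and $y-1=O(1/r)$. Thus $k(1-\gamma(y))\to d^2/(2c)$, and (6.3) gives

$$d=i+J-j,\qquad d^2\le2ci.\tag{6.4}$$

The central atoms contribute $-d+o(1)$ to $D$. The outlying atoms contribute at most $J\log J+o(1)$. So $J\log J-d\ge\Delta>j-1$, that is,

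$$J\log J-J>i-1.\tag{6.5}$$

*The number of central atoms.* If $i=1$, then (6.5) gives $J>e$, so $d>e+1-j$. If $i\ge2$, it gives $J>3$, so

$$d^2>(i+3-j)^2\ge4i(3-j).$$

By (6.1), both cases contradict (6.4). Hence $i=0$, $d=0$, and $J=j$.

There is therefore at least one outlying atom. If there were exactly one, it would tend to $j>1$, and $D$ would tend to $j\log j>\Delta$. The entropy constraint would be slack, contrary to Lemma 2.2. So there are two outlying atoms, and the block consists of the $m$ central atoms. By Lemma 2.1, the maximizer has type $m$.

Thus $M(r)\ge\lfloor cr\rfloor$ for all large $r$. Letting $c\uparrow e^2/2$ finishes the proof. □

These examples have $n\sim cr^2$ and $h\sim\log r$, so three sizes occur at arbitrarily large entropies. When $n$ is much larger than $r^2$, the constant $e^2/2$ drops to $1/2$. This determines the entropy above which the two-size theorem holds for global maximizers.

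**Corollary 6.1.** *Let $h^*(n,r)$ be the supremum of the budgets at which some global maximizer has three sizes. If $r\to\infty$ and $n/r^2\to\infty$, then*

$$h^*(n,r)\sim\frac{r^2}{2n}\log\frac nr.$$

*Proof.* Theorem 1.2(a) applies with $m=\lfloor r/2\rfloor-1$. Its budget is $E_{m+1}(m/N)\ge(m/N)\log N$, which gives the lower bound.

Conversely, take any sequence of three-size global maximizers in this regime. Theorem 1.3 gives $m=O(r)=o(N)$, and $y\to1$ because $a<y<b$. Hence $z/y\to\infty$, and Proposition 4.2 gives $m\le(\frac12+o(1))r$. By Lemma 2.1, $h=H(p)$. Using $z\log(N/z)\le N-z\le(m+1)y$, we obtain

$$Nh=x\log\frac Nx+my\log\frac Ny+z\log\frac Nz\le(1+o(1))(m+1)\log N.$$

This is the upper bound. □

## A The allocation inequality

*Proof of Lemma 5.1.* Multiply all coordinates by $r$. Up to a positive constant factor, $\gamma$ becomes $F(s)=s^re^{-s}$, and the hypotheses become

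$$0\le x\le r-\sqrt r\le y\le r,\qquad F'(x)=F'(y).$$

Put $\kappa(s)=s^{r-1}e^{-s}$, $\xi=r-x$, and $\eta=r-y$. Then

$$F(s)=s\kappa(s),\qquad F'(s)=(r-s)\kappa(s),\qquad\xi\kappa(x)=\eta\kappa(y).$$

We must improve on $V=F(x)+mF(y)$ without increasing the mass. With $w_0=mr/(m+1)$, Lemma 3.2 gives

$$(m+1)F(w_0)>mF(r).\tag{A.1}$$

If $x=0$, then $y=r$, and (A.1) is the required improvement. Assume from now on that $x>0$, so that $\eta>0$.

*The case $r=2$, and the case $r=3$ with $x\ge1$.* The fourth derivative of $F$ is, respectively,

$$(s-2)(s-6)e^{-s},\qquad(s^3-12s^2+36s-24)e^{-s}.$$

It is positive on $[x,y]$. For $r=2$ this holds because $y<2$. For $r=3$, the cubic is concave on $[1,3]$ with endpoint values $1$ and $3$.

If $x<y$, then $F''$ is strictly convex on $[x,y]$ and has integral zero there, so $F''(x)+F''(y)>0$. If $x=y$, then $F''(x)=0$ and $F^{(4)}(x)>0$. In either case, Taylor's formula gives

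$$F(x-\varepsilon)+F(y+\varepsilon)>F(x)+F(y)$$

for small $\varepsilon>0$.

*A secant bound in the remaining cases.* Put $\delta=\min\{\eta,x/m\}$. We claim that

$$R:=\frac{F(y+\delta)-F(y)}{\delta\,\kappa(x)}>1.\tag{A.2}$$

The function $\kappa$ is unimodal with its maximum at $r-1$. Put

$$c_r=\frac{\kappa(r)}{\kappa(r-1)}=\frac1e\Big(\frac r{r-1}\Big)^{r-1},$$

which increases with $r$. Then $c_r\kappa(y)\le\kappa(r)$, and $\kappa\ge c_r\kappa(y)$ on $[y,r]$. Integrating $F'$ gives

$$R\ge\frac{c_r\kappa(y)(\eta-\delta/2)}{\kappa(x)}=c_r\xi-\frac{c_r\,\delta\,\kappa(y)}{2\kappa(x)}.$$

The bounds $\delta\le\eta$ and $\delta\le x/m$ now yield, respectively,

$$R\ge\frac{c_r\xi}2,\qquad R\ge c_r\xi-\frac{x\,\kappa(r)}{2m\,\kappa(x)}.\tag{A.3}$$

We apply these in four ranges.

- If $r\ge5$, the first bound is at least $\sqrt5\,(5/4)^4/(2e)>1.004$.
- If $r\in\{3,4\}$ and $\xi\ge5/2$, the first bound exceeds $1$, because $c_3>0.827$ and $c_4>0.872$.
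- If $r=4$ and $3/2\le x\le2$, then $m\ge2$, $\kappa(4)<1.18$, and $x/\kappa(x)=e^x/x^2<2$. The second bound exceeds $1.744-0.59>1$.
- If $r=3$ and $1/2\le x\le1$, then $\kappa(3)<0.45$, and the second bound exceeds $0.827(3-x)-0.225\,e^x/x$. This function is concave, and its endpoint values exceed $1.32$ and $1.04$.

These ranges cover all remaining cases, so (A.2) holds.

*Merging or equalizing.* If $x\le m\eta$, then $\delta=x/m$, and (A.2) gives

$$mF(y+x/m)>mF(y)+x\kappa(x)=V.$$

If $x>m\eta$, then $\delta=\eta$, and (A.2) gives

$$mF(r)>mF(y)+m\eta\,\kappa(x).\tag{A.4}$$

Put $w=(x+my)/(m+1)$. Then $(m+1)(w-w_0)=x-m\eta>0$. Since $\sqrt r\le m+1$, we have

$$x\le r-\sqrt r\le w_0<w\le y.$$

The function $F'$ is unimodal on $[0,r]$, so $F'\ge F'(x)=\xi\kappa(x)\ge\kappa(x)$ on $[x,y]$. Combining this with (A.1) and (A.4),

$$(m+1)F(w)\ge(m+1)F(w_0)+(x-m\eta)\kappa(x)>mF(y)+x\kappa(x)=V.$$

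In both cases the new vector has mass $x+my$ and a larger value. □

## AI disclosure

This paper was produced by an AI system, without computer verification. Each decimal estimate in Section 3 and Appendix A is a direct evaluation of a stated formula.
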